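# Exponentially many local minima for single neurons on typical data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that on $n$ noisy examples in dimension $d$, the square-loss error function of a logistic neuron has at least $\lfloor (cn/d)^{d-1}\rfloor$ local minima with high probability. This holds for all centered log-concave patterns and for small random perturbations of any normalized data set, and it answers a question of Auer, Herbster and Warmuth. We also raise their worst-case bound from $\lfloor n/d\rfloor^d$ to $\binom nd$, which is best possible under their hypotheses.

## 1 INTRODUCTION

A neuron with transfer function $\phi$, weights $\mathbf w\in\mathbf R^d$ and bias $B$ maps a pattern $\mathbf x$ to $\phi(B+\mathbf w\cdot\mathbf x)$. Training it on examples $\mathcal S=\langle(\mathbf x_t,y_t)\rangle_{1\le t\le n}$ with a loss $L$ means minimizing the error function

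$$E_{\mathcal S}(B,\mathbf w)=\sum_{t=1}^n L\big(y_t,\phi(B+\mathbf w\cdot\mathbf x_t)\big).$$

For a neuron without bias, $B$ is fixed at $0$. The standard example is the logistic function $\phi(z)=1/(1+e^{-z})$ with the square loss $L(y,\hat y)=(y-\hat y)^2$.

Auer, Herbster and Warmuth [AHW95] constructed $n$ examples with $\lfloor n/d\rfloor^d$ local minima whenever the composition of loss and transfer function is continuous and bounded. For neurons with a bias they obtained $\lfloor n/2d\rfloor^d$ under symmetry and smoothness assumptions. The patterns in their main construction lie on the coordinate axes and have widely different lengths. They asked whether exponentially many minima also occur for natural data.

Our main result is that they do. For the logistic function and the square loss, noisy examples produce, with probability at least $1-e^{-d}$, at least

$$\lfloor(cn/d)^{d-1}\rfloor\ \text{ local minima without bias},\qquad \lfloor(cn/d)^{d}\rfloor\ \text{ with a bias}.$$

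The constant $c>0$ does not depend on $n$ or $d$. The patterns may be Gaussian or, more generally, centered log-concave, and the only requirement on the labels is that they carry some noise. Alternatively, one may take *any* normalized data set, add a little Gaussian noise to the patterns and flip a small fraction of the labels at random. Each minimum is surrounded by a barrier of height at least $d$. No data set has many more minima of that depth: the upper and lower bounds differ by a factor $e^{O(d)}n/d$.

The constant $c$ is small, and this result concerns sigmoidal transfer functions with the square loss. For the full class treated in [AHW95] we determine the best possible worst-case bound, namely $\binom nd$. This exceeds $\lfloor n/d\rfloor^d$ whenever $2\le d<n$. For $n=2d$ it is about $4^d/\sqrt{\pi d}$ instead of $2^d$. For $n=\lceil 1.1d\rceil$ it is exponential in $d$, while the earlier bound is $1$. With a bias we obtain $\binom{n-1}d$ and need no symmetry.

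Spurious minima of single neurons were exhibited in [SS89, BRS89], and the coordinatewise construction of [AHW95] was carried over to rectifiers in [SS16]. For random data from a logistic model, Mei, Bai and Montanari [MBM18] proved that a ball of fixed radius contains only one local minimum once $n\ge Cd\log d$. Our minima have norm of order $n/d$, so the restriction to a ball cannot be dropped. For Gaussian patterns and $n$ proportional to $d$, the Kac–Rice method gives formulas and upper bounds for the *expected* number of critical points or minima [MBB20, AMS25, MS26, MBB26]. Expectations give no lower bound for a typical sample, and the formula for the typical number in [MBB20] rests on the replica heuristic. Sharp spurious minima of a nonsmooth empirical risk are counted in [WDJ26]. The step from a product bound to a binomial one has a parallel in Bihan's work on sparse polynomial systems [Bih26].

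Section 2 collects the tools. Section 3 treats noisy examples and Section 4 the worst case. Section 5 proves the upper bound for deep minima.

The idea of the main proof is as follows. At a weight vector of length $R$, only about $n/R$ examples are unsaturated. If their labels look as if that very weight vector had generated them, then there is a minimum nearby. For $R$ of order $n/d$ this coincidence has probability $e^{-O(d)}$, and there are about $R^{d-1}$ weight vectors whose unsaturated examples hardly overlap. To show that many coincidences really occur, we draw two candidates for each example and let a coin choose between them, as in the double-sample arguments of learning theory (see [SZ20]). We then combine a second moment estimate with a concentration inequality, a device due to Frieze [Fri90].

## 2 PRELIMINARIES

We count minima with the minimum-containing sets of [AHW95], and also record their depth.

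**Definition 2.1** Let $E$ be continuous and let $U$ be a nonempty bounded open set. The *depth* of $U$ is $\min_{\partial U}E-\min_{\overline U}E$. The set is *minimum-containing* if its depth is positive.

The minimum of $E$ over the closure of such a set is attained in $U$. Disjoint minimum-containing sets therefore contain distinct local minima.

We use three standard inequalities. In the first two, $X_1,\dots,X_N$ are independent, and $\xi$ ranges over a countable set or over a compact set on which the functions depend continuously.

**(F1)** *Symmetrization and contraction* [BLM13, Chapter 11]. With independent uniform signs $\epsilon_i$,

$$\mathbb E\sup_\xi\sum_i\big(\mathbb Eq_\xi(X_i)-q_\xi(X_i)\big)\le 2\,\mathbb E\sup_\xi\sum_i\epsilon_iq_\xi(X_i).$$

For 1-Lipschitz functions $\psi_i$ and bounded $A\subset\mathbf R^N$ we have $\mathbb E\sup_{a\in A}\sum_i\epsilon_i\psi_i(a_i)\le\mathbb E\sup_{a\in A}\sum_i\epsilon_ia_i$.

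**(F2)** *Concentration of suprema* [KR05, Theorem 1.1]. Suppose that $|f_{\xi,i}|\le1$ and $\mathbb Ef_{\xi,i}(X_i)=0$. Put $Y=\sup_\xi\sum_if_{\xi,i}(X_i)$ and $V=\sup_\xi\sum_i\mathbb Ef_{\xi,i}(X_i)^2$. Then for $r>0$,

$$\Pr(Y\ge\mathbb EY+r)\le\exp\Big(-\frac{r^2}{2V+4\mathbb EY+3r}\Big).$$

**(F3)** *Convex distance inequality* [Tal95]. Let $\omega$ be uniform on $\{0,1\}^n$ and let $\mathcal B\subset\{0,1\}^n$ be nonempty. Put

$$\operatorname{dist}(\omega,\mathcal B)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\omega'\in\mathcal B}\sum_{t:\,\omega_t\ne\omega'_t}\alpha_t .$$

Then $\Pr(\mathcal B)\Pr(\operatorname{dist}(\omega,\mathcal B)\ge r)\le e^{-r^2/4}$ for $r\ge0$.

**Lemma 2.2** *For $i=1,\dots,N$, prescribe values for the bits in a set $T_i\subset\{1,\dots,n\}$ with $|T_i|\le\ell$. Let $Q=N^{-2}\sum_{i,j}2^{|T_i\cap T_j|}$. The probability that a uniform $\omega\in\{0,1\}^n$ violates more than $r$ bits of every prescription is at most $Qe^{-r^2/(4\ell)}$.*

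**Proof.** Let $\mathcal B$ be this event, which we may assume nonempty. Let $X=\sum_i2^{|T_i|}\mathbf 1\{\omega\text{ obeys prescription }i\}$. Then $\mathbb EX=N$ and $\mathbb EX^2\le N^2Q$, so $\Pr(X>0)\ge1/Q$. If $\omega$ obeys prescription $i$, the choice $\alpha=\mathbf 1_{T_i}/\sqrt\ell$ gives $\operatorname{dist}(\omega,\mathcal B)\ge r/\sqrt\ell$. Now apply (F3). $\square$

## 3 MINIMA FOR NOISY EXAMPLES

In this section $L$ is the square loss and $d\ge2$. We treat both kinds of neuron together, with $D=d-1$ if there is no bias and $D=d$ if there is one. Fix $\Lambda\ge1$ and $\eta>0$. The assumption on the transfer function is:

**(T)** $\phi$ is an increasing $\Lambda$-Lipschitz bijection from $\mathbf R$ to $(0,1)$, and $\phi(-z)$ and $1-\phi(z)$ are at most $\Lambda/z^2$ for $z>0$.

The logistic function satisfies (T). The examples are independent, not necessarily identically distributed, and have $y_t\in[0,1]$. We write $(\mathbf x,y)$ for the example with a uniformly random index, and assume:

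**(D1)** For every unit vector $\mathbf u$, each $\mathbf u\cdot\mathbf x_t$ has a density bounded by $\Lambda$, and $\mathbb E(\mathbf u\cdot\mathbf x)^2\le\Lambda$.

**(D2)** For all orthonormal $\mathbf u,\mathbf e$, the pair $(\mathbf u\cdot\mathbf x,\mathbf e\cdot\mathbf x)$ has a density $p\le\Lambda$ with $\int b^2p(a,b)\,db\le\Lambda$ for all $a$.

**(D3)** $\mathbb E\operatorname{Var}(y\mid\mathbf x)\ge\eta$.

Conditions on two-dimensional marginals like (D2) are familiar from the learning of halfspaces [DKTZ20].

**Theorem 3.1** *Assume (T) and (D1)–(D3). There is $C=C(\phi,\Lambda,\eta)$ such that for all $n$, all $d\ge2$ and all $s\ge d$, with probability at least $1-e^{-s}$ the function $E_{\mathcal S}$ has at least*

$$\big\lfloor e^{-Cs}(n/d)^D\big\rfloor$$

*disjoint minimum-containing sets of depth at least $s$, all within the region $\|\mathbf w\|\le n/s$.*

**Corollary 3.2** *In each of the following cases, a logistic neuron has at least $\lfloor(cn/d)^D\rfloor$ local minima with probability at least $1-e^{-d}$.*

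*(i) The examples are i.i.d., the patterns have a centered log-concave density, and (D3) holds. Here $c=c(\eta)>0$.*

*(ii) The examples arise from arbitrary $(\bar{\mathbf x}_t,\bar y_t)\in\mathbf R^d\times\{0,1\}$ with $\frac1n\sum_t\bar{\mathbf x}_t\bar{\mathbf x}_t^T\preceq I$ by adding $N(0,\sigma^2I)$ noise, $\sigma>0$, to each pattern and flipping each label with probability $\eta_0\in(0,\frac12]$, all independently. Here $c=c(\sigma,\eta_0)>0$.*

**Proof.** In (i), an invertible linear map of the patterns does not change the number of minima, so we may assume that they are isotropic. Their two-dimensional marginals are then isotropic and log-concave. Such densities are at most $C'e^{-c'\|\cdot\|}$ with absolute constants [KLT09], which gives (D1) and (D2).

In (ii), the four quantities in (D1) and (D2) are at most $1/\sigma$, $1+\sigma^2$, $1/\sigma^2$ and $(1+\sigma^2)/\sigma$. Condition (D3) holds with $\eta=\eta_0(1-\eta_0)$.

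In both cases take $s=d$ and $c=e^{-2C}$, using $d\le2D$. $\square$

The perturbation model in (ii) is that of smoothed analysis [ST04].

For the proof of Theorem 3.1, a *constant* is a positive number depending only on $\phi,\Lambda,\eta$. We fix a number $m$, eventually a constant multiple of $s$, and put $R=n/m$. The lemmas below assume that $R$ and $m/d$ exceed suitable constants.

### 3.1 THE ERROR FUNCTION NEAR ONE WEIGHT VECTOR

A *center* is a pair $\theta=(\beta,\mathbf u)$ with $\|\mathbf u\|=1$ and $\beta\in[-1,1]$. A *displacement* at $\theta$ is a triple $\xi=(\tau,\gamma,\mathbf v)\in\mathbf R\times\mathbf R\times\mathbf u^\perp$. Without bias we require $\beta=\gamma=0$. Let $\lambda$ be the uniform probability measure on centers. Our candidates for minimum-containing sets are the open ellipsoids

$$U_\theta=\{(1+\tau)R\theta+(\gamma,\mathbf v):\ \|\xi\|<1/2\}.$$

At the point with displacement $\xi$, the argument of $\phi$ is $z+h_\xi$, where

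$$z=z_\theta(\mathbf x)=R(\beta+\mathbf u\cdot\mathbf x),\qquad h_\xi=\tau z+\gamma+\mathbf v\cdot\mathbf x .$$

Moving there from $R\theta$ changes the loss of an example by

$$f_\xi=(\phi(z+h_\xi)-y)^2-(\phi(z)-y)^2\in[-1,1].$$

By (D1) and (D2), for every function $g\ge0$ and every unit vector $\mathbf e\perp\mathbf u$,

$$\mathbb E\,g(z)\le\frac\Lambda R\int g,\qquad \mathbb E\big[g(z)(\mathbf e\cdot\mathbf x)^2\big]\le\frac\Lambda R\int g. \tag{1}$$

**Lemma 3.3** *For $M\ge1$, $\varepsilon>0$ and $\xi\ne0$,*

$$\Pr\big(|z|\le M,\ |h_\xi|\le\varepsilon\|\xi\|\big)\le36\Lambda M^2\sqrt\varepsilon/R .$$

**Proof.** We may assume $\|\xi\|=1$, and by (1) also $\varepsilon\le1/2$. Write $\mathbf v=\rho\mathbf e$ with a unit vector $\mathbf e\perp\mathbf u$. Put $b=\mathbf e\cdot\mathbf x$ and $\ell=M\varepsilon^{-1/4}$. By (1),

$$\Pr(|z|\le M,\ |b|>\ell)\le\frac{2M\Lambda}{R\ell^2}\le\frac{2\Lambda M^2\sqrt\varepsilon}R .$$

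On the rest of the event, $(z,b)$ lies in the square $[-\ell,\ell]^2$ and in the strip $|\tau z+\gamma+\rho b|\le\varepsilon$. Let $\nu=\sqrt{\tau^2+\rho^2}$. If the strip meets the square, then $|\gamma|\le\varepsilon+\sqrt2\ell\nu$, and so $1\le|\gamma|+\nu\le\frac12+3\ell\nu$. Hence the strip has width $2\varepsilon/\nu\le12\ell\varepsilon$, and its intersection with the square has area at most $34\ell^2\varepsilon=34M^2\sqrt\varepsilon$. The density of $(z,b)$ is at most $\Lambda/R$. $\square$

The next lemma is the only place where noise is used. It selects a part of the distribution on which $R\theta$ predicts the conditional mean of the label exactly.

**Lemma 3.4** *There are constants $c_0\le1$ and $M_0\ge1$, and a set $\Theta$ of centers with $\lambda(\Theta)\ge c_0$, with the following property. For each $\theta\in\Theta$ there is a function $g_\theta(\mathbf x,y)\in[0,1]$, vanishing when $|z|>M_0$, such that*

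$$\mathbb E[g_\theta f_\xi]\ge c_0/R\qquad\text{whenever }\|\xi\|=1/2 .$$

**Proof.** Let $y'$ be a conditionally independent copy of $y$ given $\mathbf x$. Then $\mathbb E(y-y')^2\ge2\eta$. Hence $\Pr(|y-y'|\ge\sqrt\eta)\ge\eta$, and by symmetry $\Pr(y'-y\ge\sqrt\eta)\ge\eta/2$.

Put $k=\lceil2/\sqrt\eta\rceil$ and $\kappa=\eta/(4k)$. Every subinterval of $[0,1]$ of length at least $\sqrt\eta$ contains an interval $[j/k,(j+1)/k]$. So for some $j\in\{0,\dots,k-1\}$ the functions

$$p_-(\mathbf x)=\Pr(y\le j/k\mid\mathbf x),\qquad p_+(\mathbf x)=\Pr(y\ge(j+1)/k\mid\mathbf x)$$

satisfy $\mathbb E[p_-p_+]\ge2\kappa$. The set $A=\{p_-p_+\ge\kappa\}$ has probability at least $\kappa$, and $p_\pm\ge\kappa$ on $A$. Let $J$ be the preimage under $\phi$ of the closed middle third of $[j/k,(j+1)/k]$. There are only $k$ possibilities for $J$, so its length is at least a constant and $J\subset[-M_0,M_0]$ for a constant $M_0\ge1$.

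Let $\mathcal A_\theta$ be the event that $\mathbf x\in A$ and $z\in J$. Let $\mu_-(\mathbf x)$ and $\mu_+(\mathbf x)$ be the conditional means of $y$ on the events defining $p_-$ and $p_+$. On $\mathcal A_\theta$ we have $\mu_-<\phi(z)<\mu_+$, so $\phi(z)=\pi_-\mu_-+\pi_+\mu_+$ with $\pi_\pm\ge0$ and $\pi_-+\pi_+=1$. Define

$$g_\theta=\kappa\,\mathbf 1_{\mathcal A_\theta}\Big(\frac{\pi_-}{p_-}\mathbf 1\{y\le j/k\}+\frac{\pi_+}{p_+}\mathbf 1\{y\ge(j+1)/k\}\Big)\in[0,1].$$

Then $\mathbb E[g_\theta\mid\mathbf x]=\kappa\mathbf 1_{\mathcal A_\theta}$ and $\mathbb E[g_\theta(y-\phi(z))\mid\mathbf x]=0$. Expanding the square in $f_\xi$ gives

$$\mathbb E[g_\theta f_\xi]=\kappa\,\mathbb E\big[\mathbf 1_{\mathcal A_\theta}(\phi(z+h_\xi)-\phi(z))^2\big]. \tag{2}$$

We next bound $\Pr(\mathcal A_\theta)$ from below for many centers. By (D1), $\Pr(\|\mathbf x\|>r\sqrt d)\le\Lambda/r^2$. If $\|\mathbf x\|<\sqrt d/r$, then by Markov's inequality a uniform $\mathbf u$ satisfies $|\mathbf u\cdot\mathbf x|\le2/r$ with probability at least $3/4$. For fixed $\mathbf u$ the latter event has probability at most $4\Lambda/r$. Hence $\Pr(\|\mathbf x\|<\sqrt d/r)\le6\Lambda/r$. For a large constant $r\ge2$, the set

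$$A'=A\cap\{\sqrt d/r\le\|\mathbf x\|\le r\sqrt d\}$$

therefore has probability at least $\kappa/2$.

For uniform $\mathbf u$, the density of $\sqrt d\,u_1$ is proportional to $(1-a^2/d)^{(d-3)/2}$. On $[-1,1]$ it is continuous and positive, and it converges uniformly to the normal density as $d\to\infty$. So it is at least an absolute constant $c_*$ there.

Fix $\mathbf x\in A'$. Under $\lambda$, the density of $\mathbf u\cdot\mathbf x$ is at least $c_*/r$ on $[-1/r,1/r]$. With or without bias, the density of $\beta+\mathbf u\cdot\mathbf x$ is then at least $c_*/r^2$ on that interval. For $R\ge rM_0$, Fubini's theorem gives $\int\Pr(\mathcal A_\theta)\,d\lambda\ge2c'/R$ with a constant $c'$. Since $\Pr(\mathcal A_\theta)\le2M_0\Lambda/R$ for every $\theta$, the set $\Theta=\{\theta:\Pr(\mathcal A_\theta)\ge c'/R\}$ has measure at least $c'/(2M_0\Lambda)$.

By Lemma 3.3 there is a constant $\varepsilon$ such that $\Pr(|z|\le M_0,\ |h_\xi|\le\varepsilon)\le c'/(2R)$ whenever $\|\xi\|=1/2$. Since $\phi$ is continuous and strictly increasing, $|\phi(z+h)-\phi(z)|$ is at least a constant $c''$ for $|z|\le M_0$ and $|h|>\varepsilon$. For $\theta\in\Theta$, the right side of (2) is thus at least $\kappa c'c''^2/(2R)$. $\square$

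We now generate $\mathcal S$ in two stages. First draw a *pool* of $2n$ independent examples, two from the distribution of $(\mathbf x_t,y_t)$ for each $t$. Give each an independent uniform mark $\zeta\in[0,1]$. Then draw an independent uniform $\omega\in\{0,1\}^n$ and let $\omega_t$ select one member of the $t$-th pair. The selected examples have the distribution of $\mathcal S$.

Put $M=\max\{M_0,\,320\Lambda^2/c_0\}$. With respect to $\theta\in\Theta$, an example is *near* if $|z|\le M$ and *far* otherwise. It is *helpful* if $\zeta<g_\theta(\mathbf x,y)$. Helpful examples are near. Define

$$q_\xi=\begin{cases}f_\xi&\text{for helpful examples},\\ -\min\{1,\ 64\Lambda(1+(\mathbf v\cdot\mathbf x)^2)/z^2\}&\text{for far examples},\\ 0&\text{otherwise}.\end{cases}$$

For far examples and $\|\xi\|\le1/2$ we have

$$|f_\xi|\le-q_\xi. \tag{3}$$

Indeed, if $|\mathbf v\cdot\mathbf x|>|z|/8$, then $q_\xi=-1$. Otherwise, since $|z|\ge4$, we have $|h_\xi|\le3|z|/4$. Then $z+h_\xi$ has the sign of $z$ and modulus at least $|z|/4$, and (T) gives $|f_\xi|\le2|\phi(z+h_\xi)-\phi(z)|\le32\Lambda/z^2$.

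**Lemma 3.5** *There is a constant $c_1$ such that for each $\theta\in\Theta$, with probability at least $1-e^{-c_1m}$,*

$$\sum_{\rm pool}q_\xi\ge c_0m/2\qquad\text{for all }\xi\text{ with }\|\xi\|=1/2. \tag{4}$$

**Proof.** By (1), far examples contribute at least $-160\Lambda^2/(MR)\ge-c_0/(2R)$ to $\mathbb Eq_\xi$. By Lemma 3.4, helpful examples contribute at least $c_0/R$. So the sum in (4) has expectation $2n\,\mathbb Eq_\xi\ge c_0m$. Its variance is at most $2n\,\mathbb E|q_\xi|\le(4M\Lambda+1)m$.

Let $Y$ be the supremum, over $\|\xi\|=1/2$, of the expectation of the sum minus the sum. Let $\mathbf x^\perp$ be the projection of $\mathbf x$ onto $\mathbf u^\perp$. For a fixed example, $q_\xi$ is a 1-Lipschitz function of $\xi\cdot\mathbf a$, where

$$\mathbf a=2\Lambda(z,1,\mathbf x^\perp)\ \text{ if it is helpful},\qquad \mathbf a=(0,0,16\Lambda\mathbf x^\perp/|z|)\ \text{ if it is far},$$

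and $\mathbf a=0$ otherwise. Applying (1) to an orthonormal basis of $\mathbf u^\perp$ gives $\mathbb E\|\mathbf a\|^2\le C'd/R$ with a constant $C'$. By (F1),

$$\mathbb EY\le\mathbb E\Big\|\sum_{\rm pool}\epsilon_i\mathbf a_i\Big\|\le\sqrt{2C'md}.$$

This is at most $c_0m/4$ when $m/d$ is large. Now (F2), applied to $Y/2$, gives $\Pr(Y\ge c_0m/2)\le e^{-c_1m}$. $\square$

### 3.2 FROM ONE WEIGHT VECTOR TO EXPONENTIALLY MANY

Fix the constant $\delta=\min\{c_1,\ c_0^2/(2^{14}M\Lambda)\}$.

**Lemma 3.6** *There are a constant $K$ and a finite set $W\subset\Theta$ with $|W|\ge c_0(R/K)^D$ such that for distinct $\theta,\theta'\in W$,*

$$U_\theta\cap U_{\theta'}=\emptyset\qquad\text{and}\qquad\Pr(|z_\theta|\le M,\ |z_{\theta'}|\le M)\le\delta/R. \tag{5}$$

**Proof.** The linear map $\Pi_\theta(B,\mathbf w)=(B,\mathbf w)-(\mathbf u\cdot\mathbf w)\theta$ annihilates $\theta$ and has norm at most $\sqrt2$. We claim that for a large constant $K\ge3$, the inequality $R\|\Pi_\theta\theta'\|>K$ implies (5).

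If $U_\theta$ and $U_{\theta'}$ share a point, apply $\Pi_\theta$ to its two representations. This gives $(1+\tau')R\|\Pi_\theta\theta'\|\le\sqrt2$ with $|\tau'|<1/2$, so $R\|\Pi_\theta\theta'\|<3$.

For the second assertion, $\xi=(0,R\Pi_\theta\theta')$ is a displacement at $\theta$, and $z_{\theta'}=(\mathbf u\cdot\mathbf u')z_\theta+h_\xi$. An example near both centers thus has $|h_\xi|\le2M\le(2M/K)\|\xi\|$. Lemma 3.3 now gives the claim.

For uniform $\mathbf u'$, the length of its projection onto $\mathbf u^\perp$ has density proportional to $a^{d-2}(1-a^2)^{-1/2}$ on $(0,1)$. The substitution $a=\rho a'$ shows that this length is at most $\rho\le1$ with probability at most $\rho^{d-1}$. If there is a bias, then for each $\mathbf u'$ the condition $|\beta'-(\mathbf u\cdot\mathbf u')\beta|\le\rho$ has probability at most $\rho$. Hence, for $R\ge K$,

$$\lambda\{\theta':R\|\Pi_\theta\theta'\|\le K\}\le(K/R)^D.$$

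Pick centers from $\Theta$ one at a time, each outside the sets excluded in this way by its predecessors. Another choice is possible as long as fewer than $c_0(R/K)^D$ have been picked. $\square$

**Lemma 3.7** *Fix any $N=\lceil e^{4M\Lambda m}\rceil$ centers in $W$. With probability at least $1-15e^{-\delta m}$, one of them has an ellipsoid $U_\theta$ of depth at least $c_0m/4$ for $E_{\mathcal S}$.*

**Proof.** Let $T_\theta$ be the set of indices $t$ whose pair contains an example near $\theta$. Let $H_\theta$ be the number of pairs with two near examples. We prescribe $\omega_t$ for $t\in T_\theta$ as follows. If exactly one member of the pair is near, select it if it is helpful, and select its partner otherwise. If both are near, prescribe $\omega_t=0$. The prescription depends only on the pool and its marks.

Suppose that $\omega$ violates at most $r$ bits of this prescription. For a far example, $\mathbf 1\{\text{selected}\}f_\xi\ge q_\xi$ by (3). For a near example,

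$$\mathbf 1\{\text{selected}\}f_\xi-q_\xi=(\mathbf 1\{\text{selected}\}-\mathbf 1\{\text{helpful}\})f_\xi .$$

This is at least $-1$, and it vanishes for all but at most $2H_\theta+r$ near examples. So for $\|\xi\|=1/2$,

$$E_{\mathcal S}\big((1+\tau)R\theta+(\gamma,\mathbf v)\big)-E_{\mathcal S}(R\theta)\ \ge\ \sum_{\rm pool}q_\xi-2H_\theta-r. \tag{6}$$

Call $\theta$ *regular* if (4) holds, $H_\theta\le c_0m/16$, and $|T_\theta|\le\ell:=8M\Lambda m$. Put $r=c_0m/8$. By (6), it suffices to find a regular center whose prescription is violated in at most $r$ bits.

By (D1), each example is near a given center with probability at most $\rho=2M\Lambda/R$. For large $R$ we have $n\rho^2\le\delta m$. Together with (5) this gives, for $\theta\ne\theta'$,

$$\mathbb E|T_\theta|\le4M\Lambda m,\qquad\mathbb EH_\theta\le\delta m,\qquad\mathbb E|T_\theta\cap T_{\theta'}|\le2\delta m+2n\rho^2\le4\delta m.$$

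Each of these three variables is a sum $X$ of independent indicators, and so satisfies $\mathbb E2^X\le e^{\mathbb EX}$. By Markov's inequality and Lemma 3.5, a center fails to be regular with probability at most

$$e^{-c_1m}+2^{-c_0m/16}e^{\delta m}+2^{-8M\Lambda m}e^{4M\Lambda m}\le3e^{-\delta m}.$$

Summing over all pairs of the $N$ centers, including equal ones, we also get

$$\mathbb E\sum_{\theta,\theta'}2^{|T_\theta\cap T_{\theta'}|}\le Ne^{4M\Lambda m}+N^2e^{4\delta m}\le2N^2e^{4\delta m}.$$

Apply Markov's inequality twice more. With probability at least $1-7e^{-\delta m}$, at least $N/2$ centers are regular and the last sum is at most $2N^2e^{5\delta m}$.

Fix such a pool and apply Lemma 2.2 to the regular centers, for which $Q\le8e^{5\delta m}$. Since $r^2/(4\ell)=c_0^2m/(2^{11}M\Lambda)\ge6\delta m$, the probability over $\omega$ of failure is at most $8e^{-\delta m}$. $\square$

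**Proof of Theorem 3.1.** Put $m=C_1s$. Choose the constant $C_1\ge2$ so large that $m/d$ is large enough for the lemmas, $c_0m/4\ge s$, and $30e^{-\delta m}\le e^{-s}$.

Let $X=e^{-Cs}(n/d)^D$. There is nothing to prove unless $X\ge1$. In that case $n/d\ge e^{Cs/d}\ge Cs/d$, so $R\ge C/C_1$. Thus $R$ is large enough for the lemmas if $C$ is large. Since $(KC_1s/d)^D\le e^{KC_1s}$, for large $C$ we also have

$$\frac{|W|}N\ge\frac{c_0}2\,e^{-(K+4M\Lambda)C_1s}(n/d)^D\ge4X .$$

So $W$ contains at least $2X$ disjoint groups of $N$ centers. By Lemma 3.7 and Markov's inequality, with probability at least $1-30e^{-\delta m}$ at least half of the groups contain a center whose ellipsoid has depth at least $s$. These ellipsoids are disjoint by (5), and on each of them $\|\mathbf w\|\le2R\le n/s$. $\square$

**Remark.** Some condition like (D3) is necessary, since realizable examples give no local minima other than the global ones [AHW95, Theorem 5.1].

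## 4 MINIMA IN THE WORST CASE

We now work under the hypothesis of [AHW95], which we restate with its original label.

**(P1)** The function $\phi$ is not constant. For $y,\hat y\in\phi(\mathbf R)$, the loss $L(y,\hat y)$ is nonnegative and vanishes exactly when $y=\hat y$. The map $(y,z)\mapsto L(y,\phi(z))$ is bounded and continuous.

### 4.1 ONE MINIMUM FOR EVERY $d$ EXAMPLES

**Theorem 4.1** *Assume (P1) and $n\ge d$. For a neuron without bias there are $n$ examples, with a common label $y\in\phi(\mathbf R)$, whose error function has $\binom nd$ disjoint minimum-containing sets. For some pair $\phi,L$ satisfying (P1), no $n$ examples give more.*

As in [AHW95], we use saturation to make the losses of some examples nearly constant. The following lemma arranges this for the complements of all $d$-element subsets at once.

**Lemma 4.2** *Let $\mathbf x_t$ have coordinates $T^{2^{td+i}}$, $i=1,\dots,d$, and let $I\subset\{1,\dots,n\}$ have $d$ elements. For large $T$ the vectors $\mathbf x_t$, $t\in I$, form a basis. Let $j\notin I$, and let $Q$ be a compact interval with $0\notin Q$. As $T\to\infty$, the value $\mathbf x_j\cdot\mathbf w$ tends to $0$, $+\infty$ or $-\infty$, uniformly over all $\mathbf w$ with $\mathbf x_t\cdot\mathbf w\in Q$ for $t\in I$. Whether the limit is $0$ does not depend on $Q$.*

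**Proof.** The determinant of the patterns in $I$ is a signed sum of $d!$ powers of $T$. By uniqueness of binary expansions, the exponents are distinct and each of them determines $I$. So the determinant is a nonzero polynomial, and different sets $I$ give different degrees.

By Cramer's rule, $\mathbf x_j=\sum_{t\in I}c_t\mathbf x_t$, where the $c_t$ are rational functions of $T$ with nonzero, pairwise distinct degrees. If all degrees are negative, the limit is $0$. Otherwise one coefficient tends to $\pm\infty$ and dominates the others. It multiplies a number in $Q$, which has fixed sign and is bounded away from $0$. $\square$

**Proof of Theorem 4.1.** The level sets of $\phi$ are closed, being the zero sets of the functions $L(y,\phi(\cdot))$. Hence $\phi$ is not constant on both open half-lines. Choose $z^-<z^+$ of the same sign with $\phi(z^-)\ne\phi(z^+)$. Two disjoint closed level sets cannot cover $Q=[z^-,z^+]$, so $\phi$ takes a third value $y$ at some $z^*\in Q$. Put $f(z)=L(y,\phi(z))$. Then $f(z^*)=0<f(z^\pm)$.

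Suppose first that $f$ has no limit at $+\infty$ or no limit at $-\infty$. Then $f$ has infinitely many disjoint minimum-containing intervals. Take the standard basis vectors as patterns, each at least once. All products of these intervals are minimum-containing.

Otherwise take the patterns of Lemma 4.2, and for $|I|=d$ put

$$U_I=\{\mathbf w:\ z^-<\mathbf x_t\cdot\mathbf w<z^+\text{ for }t\in I\}.$$

In the coordinates $z_t=\mathbf x_t\cdot\mathbf w$, $t\in I$, the error function converges uniformly on $Q^I$ to a constant plus $\sum_{t\in I}f(z_t)$. This sum vanishes at $(z^*,\dots,z^*)$ and is at least $\min f(z^\pm)>0$ on the boundary. So for large $T$ every $U_I$ is minimum-containing. For large $T$ we also have $\mathbf x_j\cdot\mathbf w\notin Q$ whenever $\mathbf w\in U_I$ and $j\notin I$. Hence the sets $U_I$ are disjoint.

For the last assertion take $\phi(z)=z$ and $L(y,\hat y)=1-e^{-|y-\hat y|}$. Let $\mathbf w$ minimize $E_{\mathcal S}$ on a minimum-containing set $U$. Suppose that some $\mathbf v\ne0$ is orthogonal to all patterns with $\mathbf x_t\cdot\mathbf w=y_t$. The second derivative at $\mathbf w$ in direction $\mathbf v$ is

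$$-\sum_t(\mathbf x_t\cdot\mathbf v)^2e^{-|y_t-\mathbf x_t\cdot\mathbf w|}.$$

It cannot be negative, so $\mathbf v$ is orthogonal to every pattern. Then $E_{\mathcal S}$ is constant on a line through $\mathbf w$, which meets $\partial U$, a contradiction. Thus $\mathbf w$ fits $d$ examples with independent patterns exactly, and these determine $\mathbf w$. $\square$

**Remark.** When the patterns span $\mathbf R^d$, the last argument bounds the number of all local minima of that pair by $\binom nd$.

### 4.2 NEURONS WITH A BIAS

**Theorem 4.3** *Assume (P1). Suppose that $\phi$ is continuous and strictly monotone on an open interval $V$, and that $L(y,\cdot)$ is differentiable and strictly convex on $\phi(V)$ for each $y\in\phi(V)$. Then for $n>d$ there are $n$ examples for which $E_{\mathcal S}(B,\mathbf w)$ has $\binom{n-1}d$ disjoint minimum-containing sets.*

**Proof.** Choose $y_0<y=\phi(z^*)$ in $\phi(V)$, with $z^*\in V$, and let $f(z)=L(y,\phi(z))$. If $f$ lacks one of its limits at infinity, argue as before with the zero vector and the standard basis vectors as patterns, in the coordinates $B,B+w_1,\dots,B+w_d$. Otherwise take $n-1$ patterns from Lemma 4.2 with label $y$, and add the example $(\mathbf 0,y_0)$.

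For $0\le k\le n$, the function $L(y_0,\cdot)+kL(y,\cdot)$ is strictly convex on $\phi(V)$. Its derivative is nonpositive at $y_0$ and positive at $y$. So $G_k(B)=L(y_0,\phi(B))+kf(B)$ has a unique minimizer $B_k$ on $V$, and $B_k\ne z^*$. Choose $\rho>0$ so that $[z^*-\rho,z^*+\rho]$ and all the intervals $[B_k-\rho,B_k+\rho]$ lie in $V$, with the first disjoint from the others.

Given $I$, let $k$ be the number of $j\notin I$ with limit $0$ in Lemma 4.2. Use the coordinates $B$ and $z_t=B+\mathbf x_t\cdot\mathbf w$, $t\in I$. Let $U_I$ be the box $|B-B_k|<\rho$, $|z_t-z^*|<\rho$. On its closure, the values $\mathbf x_t\cdot\mathbf w=z_t-B$ stay in a compact interval avoiding $0$. So the error function converges uniformly to a constant plus $G_k(B)+\sum_{t\in I}f(z_t)$, whose only minimizer is the midpoint of the box.

For large $T$ each $U_I$ is therefore minimum-containing. The sets are disjoint because $|B+\mathbf x_j\cdot\mathbf w-z^*|>\rho$ on $U_I$ for $j\notin I$. $\square$

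## 5 AN UPPER BOUND FOR DEEP MINIMA

We finally show that noisy examples come close to the worst case among minima of comparable depth.

**Theorem 5.1** *Let $\phi:\mathbf R\to[0,1]$ be continuous and increasing, and let $L$ be the square loss. Let $k=D+1$ be the number of parameters, and let $0<\Delta\le n$. For any $n$ examples with labels in $[0,1]$, there are at most $e(k+1)(4en/\Delta)^k$ disjoint minimum-containing sets of depth at least $\Delta$.*

**Proof.** Choose a minimizer in each set. Let $\hat y_t$ and $\hat y'_t$ be the outputs of the neuron at two of these minimizers. The segment joining them crosses the boundary of the first set, where the error has risen by at least $\Delta$. Along the segment, the $t$-th output stays between $\hat y_t$ and $\hat y_t'$. Hence $\Delta\le2\sum_t|\hat y_t-\hat y'_t|$.

The functions computed at the minimizers are thus $\Delta/(2n)$-separated in $L^1$ of the empirical measure. They are compositions of $\phi$ with members of a $k$-dimensional vector space, so they form a class of pseudo-dimension at most $k$. By Haussler's theorem [Hau95], an $\varepsilon$-separated subset of a $[0,1]$-valued class of pseudo-dimension at most $k$, in $L^1$ of any probability measure, has at most $e(k+1)(2e/\varepsilon)^k$ elements for $0<\varepsilon\le1$. $\square$

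Under the hypotheses of Theorem 3.1, with $n\ge d$, the largest number of disjoint minimum-containing sets of depth at least $d$ therefore lies between $\lfloor(cn/d)^D\rfloor$ and $(60n/d)^{D+1}$ with probability at least $1-e^{-d}$. As $d$ and $n/d$ tend to infinity, its logarithm is $(1+o(1))\,d\ln(n/d)$, the same as for the worst possible examples. The exact maximum number of local minima of the logistic neuron, without regard to depth, remains open.
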